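# Prioritized Local Decoding with Linear Work Is No Better than One Local Pass on Random Partial MaxSAT

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neural solvers for partial MaxSAT often do more than evaluate a network once. They fix the most confident variables, propagate unit clauses, evaluate the network again, and run local search. These steps can carry information across the whole instance, so the known barriers for local algorithms do not directly apply. We study solvers in which each node has finitely many states, priorities and updates are arbitrary functions of a bounded-radius neighborhood, and ties are broken by a fixed random order. We require linear work: the number of moves per node has bounded mean, and also bounded mean square if the degrees are unbounded. On sparse random instances with exponential degree tails, we prove that the best asymptotic cost per variable of such solvers equals that of constant-radius local algorithms. Subexponentially many restarts, instance-specific tuning of $o(n)$ parameter bits, and an oracle for $o(n)$ variables do not help. In particular, confidence-ordered decimation with unit propagation fails on random $k$-SAT at density $4.92\cdot2^k\ln k/k$ for large $k$, whichever bounded-radius rule guides it.

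## 1 Introduction

Unsupervised methods for combinatorial optimization train a graph neural network (GNN) to output a distribution over solutions [2]. Ye, Chen, Gao and Wen [1] apply this approach to partial MaxSAT (PMS). Their solver, U-SAT, adds a local-search filter, recursive rounding with unit propagation, and refinement on the test instance. Their analysis bounds the sampled cost by the loss, treats an idealized random filter, and proves first-order convergence. It leaves open what the added components can achieve that a network alone cannot.

On sparse random instances, one evaluation of a fixed-depth GNN is a local algorithm, and such algorithms can be far from optimal [3, 4]. Recursive rounding is different. Its order depends on earlier decisions, and one decision can start a cascade through a constant fraction of the variables.

Earlier analyses of sequential solvers fall into two groups. The first treats general rules with an order chosen in advance. Gamarnik and Sudan [5] prove a barrier in this setting, and list confidence-dependent ordering among the differences between their model and practice. Bresler and Huang [6] simulate random-order algorithms with local memory by local algorithms.

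The second group uses the structure of particular algorithms. It includes the analyses of Belief and Survey Propagation guided decimation [7, 8], which allow unboundedly many message-passing iterations. It also includes the deprioritization method of Wormald [9] and Hoppen and Wormald [10]. Under conditions on associated differential equations, that method removes priorities from algorithms that delete the edges they expose. To our knowledge, no such theorem was known for arbitrary prioritized rules that revisit the instance.

**Contributions.** We prove such a theorem for finite-state, bounded-radius solvers with fixed random tie-breaking and linear work.

- **Adaptive decoding has the value of one local pass.** On sparse random instances, these solvers have exactly the optimal asymptotic cost of local algorithms (Theorem 1). Cascades may have any length, and the solver need not be stable under changes to its input.
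- **Test-time effort does not change this value.** Up to an error $\varepsilon n$, the bound survives $e^{cn}$ restarts or parameter choices and hints on $cn$ nodes. The constant $c>0$ does not depend on the depth of the network (Corollary 1).
- **Barriers transfer.** Known bounds for local algorithms on random $k$-SAT and independent sets extend to these solvers (Corollaries 2 and 3).

The proof draws on several earlier ideas. Reducing depth by cutting a few dependencies goes back to Valiant [11]. Our count of configurations is of the kind used in [12–14]. Describing a subtree by its responses is the dynamic cavity method [15]. Our correction of those responses is related to the couplings of interactive systems in [16].

## 2 Preliminaries

An instance is a factor graph $G$ with $n$ variable nodes and some clause nodes. Each node $u$ has numbered ports and a cost function $g_u$ with values in $[0,w]$. A variable's cost depends on its own value. A clause's cost depends on the variables attached to its ports. We minimize
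$$f(x)=\sum_u g_u(x),\qquad x\in\{-1,1\}^n.$$
This includes penalized PMS with any fixed penalty on hard clauses. The *kind* of a node specifies its side, its degree and its cost function.

**Assumption 1.** *For each $n$ the kinds are prescribed, with $M$ ports on each side, and the ports are joined by a uniformly random bijection. Cost functions come from a fixed finite set, and clauses have between $1$ and $k$ ports. The number of nodes of each kind, divided by $n$, converges, and $M/n\to\bar d>0$. The variable degrees satisfy $\sum_v e^{\theta d_v}=O(n)$ for some $\theta>0$.*

This covers random regular instances, and random $k$-SAT after conditioning on degrees and signs. The graph converges locally to a Galton–Watson tree. Seen from a random edge, the two sides of this tree are independent. Each starts with a kind chosen in proportion to its total number of ports, entered through a uniformly random port.

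A *local algorithm* gives the nodes independent uniform labels. It computes $x_v$ as a fixed measurable function of the labeled neighborhood of $v$ of some fixed radius. One GNN pass followed by independent sampling is an example. Define
$$f_{\rm loc}=\inf_{\text{local algorithms}}\ \lim_{n\to\infty}\frac{\mathbb E f(x)}{n}.$$

## 3 Methodology

### 3.1 Prioritized solvers

Fix positive integers $r,s,q,K$. Each node has a *state* in $\{1,\dots,s\}$, a uniform *key* in $[0,1]$, and an infinite *tape* of uniform random numbers. All keys and tape entries are independent. The *view* of a node is its radius-$r$ ball, with kinds, ports, states and the relative order of the keys.

A *rule* takes a *phase* in $\mathbb Z_q$ and a view. It either leaves the node idle or *enables* it, assigning a real priority and a distribution for its next state. Rules may be arbitrary functions. A *solver* consists of a distribution for the independent initial states, $K$ rules, and an output map from states to $\{-1,1\}$.

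**Algorithm 1** A run of a prioritized solver

> Draw the initial states.
>
> For each rule in turn, set the phase to $0$ and repeat the following any finite number of times:
>
> - If some node is enabled, select the one with the lexicographically largest pair (priority, key). Redraw its state using the next entry of its tape. This is a *move*.
> - Otherwise, advance the phase by one modulo $q$.
>
> Apply the output map to the variables.

The stopping times may depend on the entire instance and on all the randomness. Let $\ell_u$ be the number of moves at $u$. A run is *admissible* if
$$\sum_u\ell_u\le Kn.$$
If the degrees in Assumption 1 are not uniformly bounded, we also require $\sum_u\ell_u^2\le Kn$.

### 3.2 Decoding, filtering and refining

**Confidence-ordered decimation.** Enable each unassigned variable, with priority equal to its confidence on the simplified formula. Give higher priority to variables in hard unit clauses. Each variable moves once, so the run is admissible. The confidence may come from any fixed-depth network without global pooling, or from a bounded number of message-passing iterations.

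**Threshold rounding.** The recursive rounding of [1] uses two phases. In the first, every sufficiently confident variable records a proposed value. In the second, proposals are committed in key order, with unit propagation taking priority. Without retractions, each variable moves at most twice, however often the network is evaluated. Retractions can be implemented with tentative states, and their moves count toward the budget.

**Filters.** Further rules can perform a bounded number of sampling or improvement sweeps. With bounded degrees and integer costs, greedy local search may run to convergence, since it makes $O(n)$ moves. Clause states can store adaptive weights from a finite range.

**Refining.** Changing the network parameters selects a different solver. Corollary 1 treats this choice.

## 4 Theoretical analysis

We state the main theorem, describe its two ingredients, and combine them. The ingredients are proved in the appendices.

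**Theorem 1.** *Let Assumption 1 hold and let $\varepsilon>0$.*

*(a) There is $c>0$, depending only on $\varepsilon,k,w$ and the limiting frequencies of the kinds, with the following property. For all $r,s,q,K$ there are events $\mathcal E_n$, determined by $G$ and the keys, with $\mathbb P(\mathcal E_n)\to1$. For all large $n$ and every solver with these parameters,*
$$\mathbb P\big(\mathcal E_n\text{ holds and some admissible run has }f(x)\le(f_{\rm loc}-\varepsilon)n\big)\le e^{-cn}.$$

*(b) Some solver making at most one move per node has $\mathbb Ef(x)\le(f_{\rm loc}+\varepsilon)n$ for all large $n$.*

The comparison is with the best local algorithm, whose radius may be much larger than $r$. Decoding can still improve a particular network.

### 4.1 Protocols

A *protocol* has $T$ rounds and a finite message alphabet. In each round, every variable sends a symbol through each port, and then every clause replies through each port. A node's behavior is a function of its kind, an independent private label, and the symbols it has received. In the last round each variable sends its output, in $\{-1,1\}$, through all its ports. Let $\Pi$ be the finite set of possible transcripts on an edge.

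**Proposition 1.** *Under Assumption 1, for every $\varepsilon>0$ there is $c_1>0$, depending only on $\varepsilon,k,w$ and the limiting frequencies, such that the following holds. For each $\Pi$, all sufficiently large $n$, and every protocol with transcript set $\Pi$,*
$$\mathbb P\big(f(x)\le(f_{\rm loc}-\varepsilon)n\big)\le e^{-c_1n}.$$

The rate $c_1$ does not depend on the number of rounds. The usual bounded-differences estimate deteriorates with that number and would not suffice below.

### 4.2 Replaying a run

A run may have depth of order $n$. A protocol of bounded depth can nevertheless reproduce it by guessing a small amount of information.

**Proposition 2.** *Let Assumption 1 hold, and fix $r,s,q,K$ and $\eta>0$. There are a transcript set $\Pi$, a constant $C$, and events $\mathcal E_n$ determined by $G$ and the keys, with $\mathbb P(\mathcal E_n)\to1$, such that the following holds.*

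*Each solver with these parameters has at most $C$ associated protocols with transcript set $\Pi$. Their labels consist of the solver's keys, tapes and initial states, together with independent guesses. For large $n$, on $\mathcal E_n$, and for every admissible run with output $x$, one of these protocols has cost at most $f(x)+\eta n$ with probability at least $e^{-\eta n}$ over the guesses.*

*Proof of Theorem 1.* Take $c_1$ from Proposition 1 with accuracy $\varepsilon/2$. Apply Proposition 2 with $\eta=\min\{\varepsilon/2,c_1/4\}$. If $p$ is the probability in (a), then
$$e^{-\eta n}p\le Ce^{-c_1n}.$$
Thus (a) holds with $c=c_1/2$.

For (b), take a local algorithm within $\varepsilon/2$ of the infimum. By martingale convergence, it can be approximated arbitrarily well by one that reads only a fixed number of binary digits of each label. Store these digits in the initial states. Each variable then moves once, recording its output and keeping its digits. □

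### 4.3 Restarts, refinement and hints

A *hint* marks some nodes with $+1$ or $-1$, in an extra component of their initial states.

**Corollary 1.** *Under Assumption 1, for every $\varepsilon>0$ there is $c'>0$, independent of $r,s,q,K$, such that the following holds. Fix these parameters and, for each $n$, a list of at most $e^{c'n}$ solvers. Repetitions are allowed, the keys are shared, and each entry may have its own tapes and initial states. With high probability, every admissible run of every entry, with every hint on at most $c'n$ nodes, has cost greater than $(f_{\rm loc}-\varepsilon)n$.*

*Proof.* Modify an entry so that each node independently receives each mark with probability $c'/2$. Any specified hint appears with probability at least $(c'/2)^{c'n}(1-c')^{O(n)}$. For small $c'$, this is at least $e^{-cn/4}$. By Theorem 1, the probability that $\mathcal E_n$ holds and some hint succeeds for this entry is at most $e^{-3cn/4}$. Take $c'\le c/4$ and sum over the list. □

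The list can contain every setting of $o(n)$ parameter bits. The corollary therefore allows unlimited training on the test instance, provided that training influences the final run only through those parameters.

## 5 Applications

### 5.1 Random $k$-SAT

Bresler and Huang [6, Theorem 2.13] prove the following, with a constant $\kappa^*\approx4.911$. Fix $\kappa>\kappa^*$ and a sufficiently large $k$. On random $k$-SAT with $m=\lfloor n\kappa2^k\ln k/k\rfloor$ clauses, every local algorithm violates more than $m/(k^22^k)$ clauses with high probability.

**Corollary 2.** *For these $\kappa,k,m$ and any fixed solver, with high probability every admissible run violates at least $m/(2k^22^k)$ clauses. This includes confidence-ordered decimation with unit propagation under any bounded-radius rule. It remains true with the resources of Corollary 1.*

*Proof.* Their algorithms have random edge labels, from which port numbers can be generated. Their theorem thus gives $f_{\rm loc}\ge\lim m/(nk^22^k)$. The frequencies of the kinds and the exponential degree moment converge in probability. Every subsequence therefore has a further subsequence along which Assumption 1 holds almost surely. Condition on the kinds and apply Corollary 1. □

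### 5.2 Independent sets

Independent set is a PMS problem with one hard clause per edge and one soft unit clause per vertex. On random $d$-regular graphs, the optimal density is $(2+o_d(1))\ln d/d$ [17]. Local algorithms achieve at most $(1+o_d(1))\ln d/d$ [4].

**Corollary 3.** *For every $\varepsilon>0$, every sufficiently large fixed $d$, and any fixed solver, the following holds with high probability on a random $d$-regular graph. No run with at most $Kn$ moves outputs an independent set larger than $(1+\varepsilon)n\ln d/d$, even with the resources of Corollary 1.*

*Proof.* Charge $1$ for each omitted vertex and each edge with both ends selected. Removing one endpoint of each such edge is a local operation and leaves an independent set of size at least $n-f(x)$. Hence $1-f_{\rm loc}\le(1+\varepsilon/2)\ln d/d$. Apply Corollary 1. Conditioning the configuration model to be simple preserves high-probability statements. □

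### 5.3 High girth is not enough

Consider the constraints $x_u\ne x_v$ on a connected bipartite $d$-regular graph of large girth, where $d\ge3$. One decision followed by unit propagation satisfies them all. A local algorithm violates a positive fraction, because it performs as it would on a random regular graph, which is far from bipartite. Theorem 1 therefore depends on the randomness of the instance and does not follow from its tree-like neighborhoods.

## 6 Conclusion

On sparse random instances, prioritized solvers with linear work have the same optimal asymptotic cost as local algorithms. Any lower bound on $f_{\rm loc}$ therefore applies to confidence-based decoding, unit propagation and admissible local filters together.

The result does not cover superlinear work, global pooling, or a scheduler that selects a fresh uniformly random node at each move. It gives no useful bound on the radius of the matching local algorithm, and it does not show that training finds that algorithm. We leave open whether the mean-square condition is necessary for unbounded degrees.

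## A Proof of Proposition 1

### A.1 Players and their correction

Write a transcript as $\pi=(y_1,z_1,\dots,y_T,z_T)$, where the variable sends the $y_t$. A *variable-side player* is a random map choosing each $y_t$ from $z_1,\dots,z_{t-1}$. Its *law* consists of the probabilities $Y_t(\pi)$ that it produces $y_1,\dots,y_t$ when fed $z_1,\dots,z_{t-1}$. Put $Y_0=1$ and $Y=Y_T$. Clause-side players, with laws $Z$, choose $z_t$ from $y_1,\dots,y_t$.

Independent players produce $\pi$ with probability $Y(\pi)Z(\pi)$. Every distribution $\nu$ on $\Pi$ has such a factorization. Let each player sample from the conditional distribution of the next symbol under $\nu$, choosing uniformly when this is undefined.

**Lemma 1.** *Let $Y,Y'$ be laws on one side and $Z$ a law on the other, with $\|Y'Z-YZ\|_{\rm TV}\le\xi\le1$. There is a randomized procedure that turns a player $P$ into a player $\widetilde P$, round by round, such that:*

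1. *If $P$ has law $Y'$ through round $t$, then $\widetilde P$ has law $Y$ through round $t$.*
2. *If $P$ has law $Y'$, then against the same independent player of law $Z$, the two produce the same transcript with probability at least $1-\xi\ln(e/\xi)$.*

*Proof.* We treat the variable side; the other is identical. On prefixes with $Y'_t>0$, put
$$m_t=\min_{0\le j\le t}Y_j/Y'_j,$$
and put $m_t=0$ elsewhere. The procedure starts by copying $P$. If it is still copying at round $t$, it keeps the symbol of $P$ with probability $m_t/m_{t-1}$, and otherwise stops copying permanently. When not copying, including in the round in which it stops, it draws $y_t$ with probability proportional to $Y_t-Y'_tm_t\ge0$.

It copies a given prefix through round $t$ with probability $Y'_tm_t$. By induction, it produces a given prefix through round $t-1$ and does not copy in round $t$ with probability
$$Y_{t-1}-\sum_{y_t}Y'_tm_t=\sum_{y_t}(Y_t-Y'_tm_t).$$
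Each extension therefore has total probability $Y_t$. This proves (1).

Against $Z$, copying lasts to the end with probability $\mathbb E_{Y'Z}\,m_T$. Partition the event $\{m_T\le1-\beta\}$ by the first prefix with $Y_t/Y'_t\le1-\beta$. Each such prefix has at most $1-\beta$ times as much probability under $YZ$ as under $Y'Z$. The event thus has $Y'Z$-probability at most $\xi/\beta$. Hence
$$\mathbb E_{Y'Z}(1-m_T)\le\int_0^1\min\{1,\xi/\beta\}\,d\beta=\xi\ln(e/\xi).\qquad\square$$

### A.2 Decoupling the nodes

Fix a protocol and $\nu=YZ$. In the *decoupled experiment* $\mathbb P_\nu$, every node runs its own program. Each of its ports is answered by an independent player, of law $Z$ for a variable and $Y$ for a clause. The nodes are then independent.

A *record* lists the transcript at every port and the output of every variable. Evaluate $f$ on a record by using the outputs for variable costs and the received symbols $y_T$ for clause costs. The *census* of a side is the empirical distribution of its $M$ transcripts. In a real execution the two censuses agree.

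**Lemma 2.** *For every set $\mathcal A$ of records whose two censuses equal $\nu$,*
$$\mathbb P(\mathcal A)\le(M+1)^{|\Pi|}\,\mathbb P_\nu(\mathcal A).$$

*Proof.* Fix such a record. Let $\Phi_u$ be the probability that node $u$, fed its recorded incoming symbols, behaves as recorded. By induction on the rounds, the record occurs exactly when all nodes behave this way and matched ports have equal transcripts. Its probability is therefore
$$\prod_u\Phi_u\cdot\frac{\prod_\pi(M\nu(\pi))!}{M!}\le(M+1)^{|\Pi|}\prod_u\Phi_u\prod_\pi\nu(\pi)^{M\nu(\pi)},$$
by the standard lower bound on a multinomial coefficient. Since $\nu=YZ$, the last product equals
$$\prod_{\text{variable ports }h}Z(\pi_h)\prod_{\text{clause ports }h}Y(\pi_h).$$
Multiplying it by $\prod_u\Phi_u$ gives the decoupled probability of the record. □

### A.3 Stable censuses give local algorithms

Choose a variable and one of its ports from the limiting port distribution. Answer its other ports by independent players of law $Z$. Let $Y'$ be the law of the resulting player at the chosen port. Define $Z'$ similarly, using a clause and players of law $Y$.

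Under $\mathbb P_\nu$, the expected censuses converge to $Y'Z$ and $YZ'$, and $\mathbb E_\nu f/n$ converges to a number $F(\nu)$. The errors are bounded in terms of the frequencies of the kinds alone. The convergence is thus uniform in the protocol and in $\nu$.

Call $\nu$ *$\xi$-stable* if both $Y'Z$ and $YZ'$ are within $\xi$ of $\nu$ in total variation.

**Lemma 3.** *If $\nu$ is $\xi$-stable, then $f_{\rm loc}\le F(\nu)+2w\bar d\,\xi\ln(e/\xi)$.*

*Proof.* On the limiting tree, define two players for each directed edge $u\to v$. The player $P_{u\to v}$ runs the program of $u$, with the label of $u$, against the players $\widetilde P_{u'\to u}$ for its neighbors $u'\ne v$. The player $\widetilde P_{u\to v}$ is its correction from Lemma 1, with target law $Y$ or $Z$. The correction uses separate randomness stored at $u$.

Each symbol depends only on earlier half-rounds. The definition is therefore well founded and has finite radius. Players from disjoint subtrees are independent. Induction on half-rounds shows that the uncorrected players have laws $Y',Z'$ and the corrected players have exactly the laws $Y,Z$. In particular, errors do not accumulate with depth.

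Now run each node's program against all its incoming corrected players. Each node's run has its decoupled distribution. The variable outputs define a local algorithm.

On an edge $vc$, the variable sees the transcript of $(P_{v\to c},\widetilde P_{c\to v})$, and the clause sees that of $(\widetilde P_{v\to c},P_{c\to v})$. By Lemma 1, each differs from the transcript of $(\widetilde P_{v\to c},\widetilde P_{c\to v})$ with probability at most $\xi\ln(e/\xi)$. The clause thus sees the actual output of $v$ except with probability $2\xi\ln(e/\xi)$. Each disagreement changes the cost by at most $w$, and there are $\bar d$ edges per variable. □

### A.4 Completing the proof

Choose $\xi\in(0,1)$ with $2w\bar d\,\xi\ln(e/\xi)\le\varepsilon/2$.

Suppose $\nu$ is not $\xi$-stable. For both censuses to equal $\nu$, the frequency of some fixed set of transcripts on one side must deviate from its decoupled mean by at least $\xi/2$, for large $n$. By Hoeffding's inequality, this has probability at most
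$$2\exp\Big(-\frac{\xi^2M^2}{2\sum_u\deg(u)^2}\Big).$$

Suppose instead that $\nu$ is $\xi$-stable. Then $F(\nu)\ge f_{\rm loc}-\varepsilon/2$ by Lemma 3. The event $f\le(f_{\rm loc}-\varepsilon)n$ requires a deviation of at least $\varepsilon n/4$ in a sum of $O(n)$ independent terms in $[0,w]$. Hoeffding's inequality applies again.

Both probabilities are at most $e^{-2c_1n}$ for large $n$, with $c_1$ independent of the protocol and of $\Pi$. There are at most $(M+1)^{|\Pi|}$ censuses. Lemma 2 gives the bound $(M+1)^{2|\Pi|}e^{-2c_1n}$, which is at most $e^{-c_1n}$ for large $n$. □

## B Proof of Proposition 2

We cut the run into a bounded number of intervals. In each interval, the active region is small and hence nearly a forest. Short isolated cascades can be replayed directly. The remaining activity is divided into bounded blocks, and the protocol guesses their few interactions.

### B.1 Typical instances and parameters

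By Jensen's inequality and Assumption 1,
$$\text{any }t\le n/e\text{ nodes have at most }Ct\ln(n/t)\text{ ports}.\tag{1}$$

**Lemma 4.** *There is $C_0$ such that, for each $\delta\in(0,1)$, with high probability every set of $t\le e^{-C_0/\delta^2}n$ nodes spans at most $(1+\delta)t$ edges.*

*Proof.* Put $\gamma=t/n$. There are at most $(C/\gamma)^t$ sets, each with at most $2^{kt}$ subsets of clause ports. By (1), a specified collection of at least $(1+\delta)t$ clause ports is matched into the set with probability at most $(C\gamma\ln(1/\gamma))^{(1+\delta)t}$. For large $C_0$, the product of these bounds is at most
$$\big(C'\gamma^\delta\ln^2(1/\gamma)\big)^t\le\gamma^{\delta t/2}.$$
The sum over $t$ tends to zero. □

We choose integers $\Delta\ge\max\{k,2\}$ and $D_0\le D_1$ in Section B.6. The letter $b$ denotes a bound polynomial in $\Delta$, which may change between occurrences. The polynomial depends only on the ensemble and $r,s,q,K$. We always take $D_0$ larger than a suitable such bound. Set
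$$\delta=D_1^{-2},\qquad R=10r\Delta D_1^2,\qquad J=\lceil e^{D_1^5}\rceil,\qquad L=\lceil e^{D_1^6}\rceil.$$
These choices ensure
$$b/J\le e^{-C_0/\delta^2},\qquad be^bJ\Delta^{O(R)}\le\sqrt L.\tag{2}$$

A *hub* is a node of degree greater than $\Delta$. A node is *exposed* if it is within distance $r$ of a hub. Let $X$ count the moves made within distance $2r$ of a hub.

From now on, delete the hubs, ignore their moves, and measure distances in the remaining graph. A *ball* has radius $r$ unless stated otherwise. Unexposed nodes keep their views, and there are at most $e^b$ possible views of this sort.

The *rounded key* of a node is $\lceil L^2\cdot\text{key}\rceil$. A node *clashes* if another node within distance $2R$ has the same rounded key. Let $\mathcal E_n$ be the event that:

- the conclusion of Lemma 4 holds;
- each rounded key occurs $O(n/L^2)$ times;
- at most $b\Delta^{O(R)}n/L^2$ nodes clash.

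The last two properties hold with high probability by bounded differences in the keys. Fix an admissible run on $\mathcal E_n$.

### B.2 Cutting the run into intervals

An *interval* is a consecutive part of the run under one rule. A *mover* is a node that moves in it. A mover is a *source* if no node in its ball moves in the interval before its own first move. An unexposed source makes that move with its view from the start of the interval.

We make three rounds of cuts, producing intervals called *sweeps* and *remainders*.

First, cut the run into at most $J+K$ segments, each under one rule and with at most $\lceil Kn/J\rceil$ moves.

Second, consider a segment with more than $q(L+1)$ phase changes. Among its first $L$ complete cycles of phases, choose one with the fewest moves. The part from the start of this cycle to the end of the segment is a remainder. Each of its unexposed sources must move during that cycle. Otherwise the source would stay enabled in one of the phases, which could not end. These remainders have at most $Kn/L$ unexposed sources in total. Cut everything else at the phase changes, obtaining at most $bJL$ single-phase pieces.

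Third, define the *level* of an enabled unexposed node as (priority, rounded key), ordered lexicographically. Within a single-phase piece, follow the highest level present, taking it to be $-\infty$ if there is none. Cut whenever it reaches a new strict minimum. The last part is a remainder, and the earlier parts are sweeps.

If a part starts with highest level $\lambda$, all its unexposed moves have level at least $\lambda$. Its unexposed sources therefore start at level exactly $\lambda$. In particular, the last part has $O(n/L^2)$ unexposed sources.

The *seeds* of a sweep are the nodes that start at its level $\lambda$. They share a rounded key and include every unexposed source. At the end of a sweep, all levels are below $\lambda$, so each seed has a mover in its ball. A node is a seed in at most $e^b$ sweeps of one piece, because their levels are distinct.

By (2), there are at most $L^4$ intervals. Summing over them also gives
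$$\#\{\text{unexposed sources of remainders}\}+\#\{\text{clashing seeds}\}\le n/\sqrt L.\tag{3}$$

### B.3 Cutting the active region into blocks

Fix an integer $D\in[D_0,D_1]$ and put $\rho=D^2$. The intervals do not depend on this choice.

For an interval, let $A$ be the union of the balls of its movers. Then $|A|\le bn/J$, so Lemma 4 applies. Over all intervals, the sets $A$ have total size at most $bn$ and contain at most $bX$ exposed nodes. Counts over intervals are always taken with multiplicity.

A component of the graph induced on $A$ is *regular* if the interval is a sweep and the component has exactly one seed, no exposed node, and at most $\rho$ moves. Other components, and their seeds, are *irregular*.

Consider a non-clashing seed $u$ with fewer than $\rho$ moves within distance $R/2$. The movers in its component are connected by steps of length at most $2r+1$, and one lies within distance $r$ of $u$. The entire component therefore lies within distance $2r+(2r+1)\rho\le R/2$ of $u$. It contains no other seed, so it is regular unless it contains an exposed node.

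The radius-$R/2$ balls of the non-clashing seeds of a sweep are disjoint. Together with (3), this bounds the total number of irregular seeds by
$$bW,\qquad\text{where }W=n/\rho+X.\tag{4}$$

Grow a spanning forest of the irregular components in the order of the moves. When $v$ moves, make it a root if it is absent. Then attach the absent nodes of its ball in order of distance from $v$, each to a neighbor already present. The roots are exactly the sources in these components. By (3) and (4), there are at most $bW$ roots in total.

Partition each tree into subtrees, called *blocks*, by repeatedly detaching a minimal descendant subtree with at least $\rho$ nodes. Every block has at most $\Delta\rho$ nodes. Every block not containing a root has at least $\rho$ nodes. There are thus at most $bW$ blocks. The *top* of a block is its node nearest the root.

A *cross edge* is an edge of an irregular component that belongs to none of the block trees. By Lemma 4, an interval with $B$ blocks has at most $B+\delta|A|$ cross edges. Since $\delta\le1/\rho$, there are at most $bW$ in total.

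A node is *heavy* in an interval if it moves more than $D$ times there. Let $h_D$ be the total number of heavy node–interval pairs. A block node is *special* if it is exposed, or lies within distance $r$ of a heavy node or an endpoint of a cross edge. Other block nodes are *ordinary*. The total number of special nodes is at most
$$b(W+h_D).\tag{5}$$

We will use the following observation:

> **(∗)** If $u$ is ordinary, $v$ lies in its ball, and at least one of them is a mover, then they lie in the same block and $v$ is not heavy.

Indeed, a shortest path between them lies in both balls. It therefore lies in $A$ and contains no cross edge.

### B.4 Replaying one block

A replay keeps a private copy of the configuration at the start of the interval, a current phase, and a list of known nodes. Initially the phase is that at the start of the interval, and the list contains only the top. Listed nodes may be tagged as special.

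A *default step* finds the first phase, starting from the current one, in which an untagged listed node is enabled. It moves the node with the largest (priority, key) among those nodes. It then appends the unlisted nodes of that node's ball, in an order determined by the ports.

A *script* is a sequence of instructions of the following forms:

1. Append a specified neighbor of a listed node.
2. Tag a listed node as special.
3. Move a listed node to a specified state, advance its tape, and set the phase.
4. Declare a listed node heavy and specify its final state.
5. Launch the script of a specified neighbor of a listed node.
6. Perform $j$ default steps, where $j\le\Delta\rho D$.

Nodes are addressed by their positions in a list of length at most $\Delta\rho$. There are therefore only $D^{O(1)}$ possible instructions.

**Lemma 5.** *Every block has a script that recovers the final states of its nodes and the tape advances of its non-heavy nodes. Including instructions to launch child blocks, these scripts have total length at most $bD(W+h_D)$.*

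*Proof.* Follow the true run. Keep the list equal to the top together with the block's nodes already in the forest, and tag special nodes as they enter. Use default steps for ordinary moves and instruction 3 for special non-heavy moves. Omit heavy moves and use instruction 4 at the end.

By (∗), a default step appends only nodes of this block. Any other node that must be appended joins the forest during the move of a special node, possibly in another block. It is within distance $r$ of that special node, and its parent is already listed. Instruction 1 appends it.

It remains to check each default step. By (∗), the private copy gives the true view of every ordinary node in the block. These views are constant between consecutive replayed moves, and also before the first one.

Suppose the next move to be replayed is at an ordinary node $v$. Then $v$ is listed, since it is either already in the forest or a source, in which case it is the top. Any phase that ended since the previous replayed move, or since the interval began if there was none, had no enabled ordinary node in this block. The default step therefore finds the true phase. In that phase, $v$ has the largest (priority, key) in the entire graph, so the default step selects it.

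Each special node accounts for at most $bD$ instructions of forms 1–4. Launches number at most one per block. Consecutive default steps are combined into one instruction. The length bound follows from (5). □

A regular component needs no script. Start the list with its seed, keep the phase fixed, and take default steps while some listed node has level at least $\lambda$. We call this the *automatic replay*.

To check it, note that the seed is the only source, so each true mover is listed in time. All moves affecting a listed view belong to the same component. Each true move has level at least $\lambda$ and is preferred to all other enabled listed nodes. After the component's last move, its views stay unchanged until the end of the sweep, when all levels are below $\lambda$. The automatic replay thus makes exactly the true moves.

### B.5 The protocol and its guesses

A protocol is specified by $D$ and the list of interval descriptions. Each description gives the rule, the starting phase, and either the sweep level or the fact that the interval is a remainder. The number of such lists is bounded independently of $n$ and the solver.

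Choose the residue modulo $L$ that occurs least often among the depths of blocks in their trees of blocks. Call a top an *orphan* if its block has such a depth, or if it is a root that is not a seed. Every block is reached from an orphan or an irregular seed by fewer than $L$ launches. By (3), the number of orphans is at most
$$X+bn/\sqrt L.\tag{6}$$

Hubs announce themselves and output $1$. Every other node guesses an identifier uniformly from $\{1,\dots,L^2\}$. If identifiers are distinct within distance $2R+2$, nodes can reconstruct their radius-$R$ balls with finite messages. Each node then guesses the order of the keys in this ball, uniformly among the orders compatible with the rounded keys.

For each interval, each node also draws:

- an orphan flag, set with probability $L^{-5}$;
- a seed flag, set with probability $1/\rho$;
- a script, by drawing uniformly from the instructions and a stop symbol, up to a sufficiently large fixed length;
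- a positive integer, equal to $j$ with probability $1/(j(j+1))$.

At the start of an interval, nodes exchange their states. They also exchange the outcomes of their next $\rho$ tape entries for every phase and unexposed view. This is finite information. Seeds recognize themselves from their views and rounded keys.

Unflagged seeds perform the automatic replay, for at most $\rho$ steps. Flagged seeds and nodes with orphan flags execute their scripts. Launches are followed for $L$ generations. Every replay reads the configuration from the start of the interval, and the results are written back at the end. A node declared heavy advances its tape by its guessed integer.

Invalid replays, including those that leave their radius-$R$ ball, are aborted. Conflicting results are resolved by any fixed convention. The number of rounds and the message alphabet are then bounded independently of $n$ and the solver. Padding gives all these protocols a common transcript set $\Pi$.

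Call the guesses *correct* if the identifiers are locally distinct, the orders are true, and in each interval:

- the orphan flags mark exactly the orphans;
- among the seeds, the seed flags mark exactly the irregular ones;
- tops have the scripts of Lemma 5, and other irregular seeds have empty scripts;
- heavy block nodes guess their numbers of moves.

By induction over the intervals, correct guesses reproduce every non-hub state and tape position. The table bounds each contribution to $-\ln\mathbb P(\text{correct})$.

| Guess | Contribution | Reason |
|---|---|---|
| Identifiers and orders | $b\Delta^{O(R)}n/L^2$ | Each identifier avoids $\Delta^{O(R)}$ values; orders are ambiguous only near clashes |
| Orphan flags | $bn/L+5(X+bn/\sqrt L)\ln L$ | At most $L^4$ intervals, and (6) |
| Seed flags | $bn/\rho+bW\ln\rho$ | At most $bn$ seeds, and (4) |
| Scripts | $bD(W+h_D)\ln D$ | Lemma 5 and (4) |
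| Heavy move counts | $bn\ln D/D$ | $\ln(j(j+1))\le3j\ln D/D$ for $j>D$ |

Adding these bounds gives
$$-\ln\mathbb P(\text{correct})\le b\Big(\frac{n\ln D}{D}+h_DD\ln D+XD_1^6\Big).\tag{7}$$

### B.6 Choosing the parameters

**Bounded degrees.** Take $\Delta$ at least the maximum degree. There are no hubs, so $X=0$ and $b$ is a constant. Choose $D_0$ large enough that $b\ln D_0/D_0\le\eta/2$. Then choose $D_1$ such that
$$\sum_{D=D_0}^{D_1}\frac1{D\ln D}>\frac{2bK}{\eta}.$$
Admissibility gives $\sum_{D\ge1}h_D\le Kn$. Some $D\in[D_0,D_1]$ therefore satisfies $bh_DD\ln D\le\eta n/2$. For this $D$, the bound (7) is at most $\eta n$, and correct guesses reproduce the output exactly.

**Unbounded degrees.** The mean-square condition gives $h_D\le Kn/D^2$. Assumption 1 implies that there are $O(e^{-\theta\Delta}n)$ hubs. Applying (1) repeatedly shows that $O(e^{-\theta\Delta/2}n)$ nodes lie within distance $2r$ of them. By Cauchy–Schwarz,
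$$X=O(e^{-\theta\Delta/4}n).$$

Take $D_0=D_1=D=\Delta^a$, with the integer $a$ larger than the degrees of the polynomials denoted by $b$. Each term of (7), divided by $n$, tends to zero as $\Delta\to\infty$. Changing the hub outputs changes the cost by at most
$$w\sum_{v\text{ hub}}(1+d_v)=O(e^{-\theta\Delta/2}n).$$
For a sufficiently large fixed $\Delta$, both this error and (7) are at most $\eta n$. This proves Proposition 2. □
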